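# Feature screening by convex clustering under strong dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The COSCI procedure screens features for cluster analysis by thresholding the size of the largest merge in a univariate convex clustering tree. We ask how dependence among the noise features affects the joint law of these scores, and show that in large samples it has no effect, even when all pairs of features are strongly correlated. Joint tail probabilities factorize with vanishing relative error, under a condition on bivariate margins alone. For $n$ observations of $p$ Gaussian features with largest absolute correlation $\rho$, it suffices that $\ln^2(np)=o(n\sqrt{1-\rho^2})$. The largest noise score then has the same asymptotic law as for independent features, and the number of false positives concentrates whenever its mean is large. At fixed correlation the range $\ln p=o(\sqrt n)$ for this concentration cannot be extended, and the range of correlations is optimal up to logarithmic factors. As an application, a search over $m$ projections of one Gaussian pair costs $m$ independent tests, for $m$ almost as large as $n$.

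## 1. Introduction

This paper concerns feature screening for clustering when the features are strongly dependent. The COSCI procedure of Banerjee, Mukherjee and Radchenko [3] builds a convex clustering tree for each feature and keeps the features whose trees contain a large merge. Their theory controls the noise scores by a union bound. It is therefore valid under any dependence, but it does not describe the distribution of the number of false positives.

That distribution matters in practice. The data driven threshold of [3] is fitted to the histogram of the scores, and their search for interactions maximizes the score over many projections of the same two variables. They report one simulation in which strong correlation had little effect on average error counts. Averages cannot settle the matter, because the mean number of false positives of a marginal screening rule with a fixed threshold does not depend on the correlations at all.

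As an example, take the noise features $X_j=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_j$, where the $Z_j$ are independent standard Gaussian variables. If each feature is summarized by a $z$ statistic, the common factor shifts all the statistics together. The fraction above a given threshold then stays random, however large $n$ and $p$ are. We ask whether COSCI scores behave in the same way.

They do not. We prove that the scores are asymptotically independent, far into their tails, and that this persists when $1-\rho$ is nearly as small as $n^{-2}$. The reason is that a noise score is decided by one unusually dense group of neighboring observations. The rows that form such a group for one feature are scattered for another.

### 1.1. Connections to related statistical literature

The closest results are the upper bounds of order $\ln n/n$ in [16] and $\ln(p\vee n)/n$ in [3], both for merges away from the extreme quantiles. Neither treats joint distributions. We study the untrimmed score and need no moment condition.

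The effect of correlation on false discovery counts is examined in [8, 9]. For Gaussian statistics, the histogram converges to the null law essentially only when the average correlation vanishes [1]. Clarke and Hall [6] and Hall and Wang [11] give conditions under which extreme exceedances behave as if independent. For $z$ statistics, independent behavior fails in the example above. Our theorem covers that example, and also data of rank two. It is not explained by the sorted columns being nearly independent: two sorted Gaussian columns reveal their dependence with vanishing error as soon as $\rho^2\to1$ [12]; see also [2].

The merging algorithm is a time change of a one-dimensional gas of sticky gravitating particles. For uniformly spread particles, clusters have logarithmic size before the critical time [10, 14], and Vysotsky [17] established a localization property. Our description of clusters by intervals is a form of the barycenter method used there [15]. The characterization of clusters as maximal cohesive sets is known [5, 7]. The pairing of the Harris and van den Berg–Kesten inequalities, and the thinning and sprinkling arguments, come from percolation theory.

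### 1.2. Organization of the paper

Section 2 defines the score and states the results. Section 3 applies them to threshold selection and to two-way interactions, and Section 4 describes what remains open. The regularity conditions and all proofs are in the Appendix.

## 2. Methodology and main results

The data are $n$ independent and identically distributed rows, whose law may change with $n$. The noise features are indexed by $\mathcal I_N$, and $p_N=|\mathcal I_N|$.

*The clustering score.* For one feature, start with each observation as its own cluster. Repeatedly merge the adjacent clusters $\mathcal C<\mathcal C'$ that minimize
$$
(\bar x_{\mathcal C'}-\bar x_{\mathcal C})/(|\mathcal C|+|\mathcal C'|),\tag{1}
$$
where $\bar x_{\mathcal C}$ is the cluster mean. For feature $j$, let $K_j$ be the largest value of $|\mathcal C|\wedge|\mathcal C'|$ over the merges with $|\mathcal C|+|\mathcal C'|\ge n/2$. The COSCI score is $S_j=K_j/n$.

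*The noise features.* Condition C1 in the Appendix requires each noise density to be strictly unimodal and to belong to one of finitely many location-scale families. It covers all the calibration densities in [3], including the Cauchy and exponential ones.

*The dependence.* Condition C2 requires the copula density of each pair of noise features to be at most of order $M=M_n\ge1$ away from the boundary. Nothing else is assumed about the joint law. For a Gaussian copula one can take
$$
M=\max_{i\ne j}\,(1-\rho_{ij}^2)^{-1/2}.\tag{2}
$$

### 2.1. Theoretical support: Asymptotic independence

**Theorem 1.** *Assume C1 and C2. Fix $r\ge2$ and $a>0$, and let $k=k(n)$ satisfy $Mk^2/n\to0$. Then*
$$
\frac{\Pr(K_{j_1}\ge k_1,\dots,K_{j_r}\ge k_r)}{\Pr(K_{j_1}\ge k_1)\cdots\Pr(K_{j_r}\ge k_r)}\longrightarrow1,
$$
*uniformly over distinct $j_1,\dots,j_r\in\mathcal I_N$ and positive integers $k_i\le k$ with $k_i\vee\ln n\ge ak$.*

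The proof shows that $K_j$ is typically of order $\ln n$. Hence any $r$ noise scores are asymptotically independent when $M\ln^2n/n\to0$. Because the error is relative, the theorem also controls very many features at once.

Let $V(\alpha)$ be the number of noise features with $S_j\ge\alpha$, and let $\mu(\alpha)$ be its mean. Let $V^\circ(\alpha)$ be the same count for independent features with the same marginal laws.

**Corollary 1.** *Assume C1, C2 and $M\ln^2(np_N)/n\to0$. Let $\alpha=\alpha_n>0$ be any sequence of thresholds.*

*(a) If $\mu(\alpha)\to\infty$, then $\operatorname{var}\{V(\alpha)/\mu(\alpha)\}\to0$.*

*(b) If $\mu(\alpha)$ is bounded, then the total variation distance between the laws of $V(\alpha)$ and $V^\circ(\alpha)$ tends to zero.*

*In particular,*
$$
\sup_\alpha\Big|\Pr\Big(\max_{j\in\mathcal I_N}S_j<\alpha\Big)-\prod_{j\in\mathcal I_N}\Pr(S_j<\alpha)\Big|\longrightarrow0.\tag{3}
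$$

### 2.2. Limits of the independence property

Dependence reappears in two ways: at very high thresholds, and for nearly identical features.

**Theorem 2.** *Consider two jointly Gaussian features with correlation $\rho$.*

*(a) If $\rho\ne0$ and $\gamma>0$ are fixed and $k=\lfloor\gamma\sqrt n\rfloor$, then*
$$
\liminf_{n\to\infty}\ \Pr(K_1\ge k,K_2\ge k)/\Pr(K_1\ge k)^2>1.
$$

*(b) If $n^2(1-\rho^2)\ln n\to0$ and $k=O(\ln n)$, then $\Pr(K_2\ge k\mid K_1\ge k)\to1$.*

By (a), the range $k=o(\sqrt n)$ in Theorem 1 cannot be extended at any fixed nonzero correlation. The same holds for the range $\ln p_N=o(\sqrt n)$ in Corollary 1(a). Indeed, take $p_N\ge e^{\gamma'\sqrt n}$ Gaussian features with common correlation $\rho>0$. The proof gives $\Pr(K_1\ge k)\ge ce^{-C_0k}$ with $C_0$ independent of $\gamma$. For small $\gamma$ we thus have $\mu(k/n)\to\infty$, while (a) keeps the relative variance away from zero.

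At thresholds of order $\ln n/n$, the scores decouple when $1-\rho^2\gg\ln^4n/n^2$. By (b), they exceed the threshold together when $1-\rho^2\ll1/(n^2\ln n)$.

## 3. Consequences for screening

### 3.1. Choice of the threshold

Suppose that the noise features share one shape, and put $\pi_n(\alpha)=\Pr(S_j\ge\alpha)$. By (3), the probability of at least one false positive is
$$
1-\{1-\pi_n(\alpha)\}^{p_N}+o(1).
$$
The law of a single score, which is what [3] simulate, therefore determines the familywise error. Correlations need not be estimated, and they do not reduce the effective number of tests.

Corollary 1 also shows that $\operatorname{var}V(\alpha)=o(p_N^2)$ uniformly in $\alpha$ when $p_N\to\infty$. By monotonicity in $\alpha$, it follows that $\sup_\alpha|V(\alpha)-\mu(\alpha)|/p_N\to0$ in probability. Thus the histogram used by the data driven threshold is free of the random distortion that correlation causes for $z$ statistics.

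### 3.2. Two-way interactions

To detect pairs of features that are informative only jointly, [3] maximize the score over a grid of projections. Opposite directions give the same score, so consider the directions with angles $\pi\ell/m$ for $\ell=1,\dots,m$, and let $S^{(\ell)}$ be their scores.

**Corollary 2.** *For a fixed nondegenerate Gaussian pair and $m=o(n/\ln^2n)$,*
$$
\sup_\alpha\Big|\Pr\Big(\max_{\ell\le m}S^{(\ell)}<\alpha\Big)-\Pr(S^{(1)}<\alpha)^m\Big|\longrightarrow0.
$$

The data have only two dimensions, yet each direction counts as a full additional test.

## 4. Discussion

COSCI treats strongly dependent noise features as if they were independent, provided that no two of them are nearly identical. The result is asymptotic, and we have not assessed its accuracy numerically. In the simulations of [3], a Gaussian $K_j$ is about 100 at $n=10^4$, so $k^2/n$ becomes small only in larger samples.

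Two questions remain open. One is the logarithmic window around $1-\rho^2=n^{-2}$. The other concerns densities with a wide flat top, such as the uniform. There a large merge need not be a local event, and we do not expect independence.

## Appendix

### A.1. Regularity conditions and notation

**C1.** Up to an affine map, each noise density belongs to a fixed finite set $\mathcal F$. Each $f\in\mathcal F$ is bounded and is continuous off $0$. It is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. On each half-line it is strictly monotone and locally Lipschitz wherever it is positive.

**C2.** For each $\tau>0$ there is a constant $C_\tau$ such that the copula of any two distinct noise features has a density at most $C_\tau M$ on $[\tau,1-\tau]^2$.

In normal coordinates the Gaussian copula density is $\phi\{(y-\rho x)/\sigma\}/\{\sigma\phi(y)\}$, where $\sigma^2=1-\rho^2$. This gives (2). Scores are affine invariant, so we take each noise density to lie in $\mathcal F$.

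The positive constants $c,C$ may change from line to line. They depend only on $\mathcal F$, the $C_\tau$ and the fixed parameters $r,a,\gamma$. All statements are for large $n$.

*Cohesive sets.* Given $\lambda>0$, the *rod* of a finite set $B\subset\mathbb R$ is the closed interval of length $\lambda|B|$ centered at $\bar x_B$. Call $B$ *$\lambda$-cohesive* if its rod contains the rod of each nonempty subset. Equivalently,
$$
|\bar x_A-\bar x_{B\setminus A}|\le\lambda|B|/2\qquad(\emptyset\ne A\subsetneq B).\tag{4}
$$
It suffices to check (4) for splits into a lower and an upper part. Hence an increasing map that is $L$-Lipschitz on the convex hull of $B$ sends a $\lambda$-cohesive $B$ to an $L\lambda$-cohesive set.

*A maximal function.* For $f\in\mathcal F$ with distribution function $F$, put
$$
\Delta_{y,x}F=\frac{2}{(x-y)^2}\int_y^x\{F(z)-F(y)\}\,dz=\int_0^12(1-v)f\{y+v(x-y)\}\,dv,
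$$
and let $h(y)=\sup_{x\ne y}\Delta_{y,x}F$. The first expression also defines $\Delta_{y,x}F_n$ for the empirical distribution function $F_n$.

Let $y>0$. By monotonicity the supremum can be restricted to $x\le0$, and $f(y)<h(y)$. Since $\Delta_{y,x}F\le2/|x-y|$, we have $h(y)\le2/y$, and maximizers exist and are locally bounded. Moreover,
$$
\partial_y\Delta_{y,x}F=2\{f(y)-\Delta_{y,x}F\}/(y-x).
$$
Thus $h$ is locally Lipschitz on $(0,\infty)$, with derivative negative and locally bounded away from zero. The case $y<0$ is symmetric. At $0$ the function $h$ is continuous, because it is lower semicontinuous and $h\le\|f\|_\infty=h(0)$.

We can therefore choose $L_*<0<R_*$ with
$$
h(L_*)=h(R_*)=:h_*,\qquad F(R_*)-F(L_*)=1/2.
$$
The density is positive at one or both of these points. Define
$$
\theta_*=\min_{f\in\mathcal F}\frac{f(L_*)\vee f(R_*)}{h_*},\qquad C_0=1+\ln(4/\theta_*),\qquad k_0=\Big\lceil\frac{\ln n}{4C_0}\Big\rceil.
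$$

### A.2. Proof of Theorem 1 and Corollaries 1 and 2

It suffices to treat an arbitrary sequence of features and thresholds. Label the features $1,\dots,r$. Until the last step of the proof, and in all three lemmas, we assume
$$
k_0\vee ak\le k_j\le k\le\gamma\sqrt n.\tag{5}
$$
Put $\zeta=e^{-(r+1)C_0k}$.

*Poisson embedding.* Extend the sample to an infinite sequence of rows, arriving at the jump times of a Poisson process of rate $n$. Let $\eta_s$ be the set of rows that have arrived by time $1+s$. Let $N_j(s,x)$ count those whose $j$th coordinate is at most $x$. Define $E_\delta$ as the event
$$
|N_j(s,x)/n-(1+s)F_j(x)|\le\delta/2\quad\text{for }s=\pm\delta\text{ and all }x,j.\tag{6}
$$
On $E_\delta$ the sample contains $\eta_{-\delta}$ and is contained in $\eta_\delta$, and $\|F_n-F\|_\infty\le2\delta$ for each feature. The exponential maximal inequality for Poisson processes gives $\Pr(E_\delta^c)\le Ce^{-cn\delta^2}$ for $\delta\le1$.

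*Witnesses.* Transform feature $j$ into $U_j=H_j(X_j)$, where $H_j(x)=\int_0^xh_j$. Let $\mathcal Y_j=[L^*,L_*]\cup[R_*,R^*]$ consist of nondegenerate compact intervals on which $f_j>0$. An interval is omitted if $f_j$ vanishes at its inner end. The outer ends, and an integer $\bar k\ge k$, are chosen in Lemma 1.

Put $\mathcal U_j=H_j(\mathcal Y_j)$. Near $\mathcal U_j$, the density $(f_j/h_j)\circ H_j^{-1}$ of $U_j$ is Lipschitz and bounded away from both $0$ and $1$. Let $\mathcal U_j^s$ be obtained by extending each interval of $\mathcal U_j$ by $s$ at both ends, or shrinking it if $s<0$.

An *$s$-witness* for feature $j$ is a $(1+s)/n$-cohesive set $B\subset\mathcal U_j^s$ with $k_j\le|B|\le\bar k$. Let $A_j(s)$ be the event that the values of $U_j$ in $\eta_s$ contain an $s$-witness. This event increases with $s$ and is preserved by adding rows.

The following three lemmas are proved in A.3–A.5. The first reduces a large score to the presence of a witness.

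**Lemma 1.** *(a) $\Pr(K_j\ge l)\le Cne^{-cl}$ for all $l$.*

*(b) One can choose $\mathcal Y_j$ independently of $n$, an integer $\bar k\le Ck$, a constant $C_1\ge1$, and events $\mathcal B_j$ of probability $O(\zeta)$ such that, for $n^{-1/2}\le\delta\le2n^{-1/5}$,*
$$
A_j(-C_1\delta)\cap E_\delta\ \subset\ \{K_j\ge k_j\}\cap E_\delta\ \subset\ A_j(C_1\delta)\cup\mathcal B_j.
$$

Partition the line into *cells* of length $k/n$. Let $A_{j,I}(s,d)$ be the event that some $s$-witness with minimum in the cell $I$ has all but at most $d$ of its points among the values of $U_j$ in $\eta_s$. Write $A_{j,I}(s)=A_{j,I}(s,0)$ and
$$
\Lambda_j(s)=\sum_I\Pr\{A_{j,I}(s)\},\qquad\Lambda_j=\Lambda_j(0),\qquad q_j=\Pr\{A_j(0)\},\qquad Q=\prod_{j\le r}q_j.
$$

**Lemma 2.** *Let $s\ge0$ be below a small constant, and let $0\le d\le d_0=\lceil k/\sqrt{\ln k}\rceil$.*

*(a) $1-e^{-c\Lambda_j(\pm s)}\le\Pr\{A_j(\pm s)\}\le\Lambda_j(\pm s)$, and $\Lambda_j\ge n^{1/3}e^{-C_0k_j}$.*

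*(b) $\Pr\{A_j(s)\}\le e^{Csk}\Pr\{A_j(-s)\}$ and $\Lambda_j(s)\le Ce^{Csk}\Lambda_j(-s)$.*

*(c) $\sum_I\Pr\{A_{j,I}(s,d)\}\le C^{d+1}e^{Csk}\Lambda_j$.*

**Lemma 3.** *Let $s$ be as in Lemma 2 and let $T\subset\{1,\dots,r\}$. Put $A_T(s)=\bigcap_{j\in T}A_j(s)$ and $\Pi_T=\prod_{j\in T}\Lambda_j$. If $|T|\ge2$, suppose that $\nu=Mk^2/n\le1$.*

*(a) $\Pr\{A_T(s)\}\le\prod_{j\in T}\Pr\{A_j(s)\}+C\nu e^{Csk}\Pi_T+O(\zeta)$.*

*(b) There is a constant $u_0$ such that, for $u_0/\sqrt n\le\delta\le1$,*
$$
\Pr\{A_T(s)\cap E_\delta^c\}\le Ce^{Csk-cn\delta^2}\Pi_T+O(\zeta).
$$

We now prove the theorem. By Lemma 2(a), $q_j\asymp\Lambda_j\wedge1\ge e^{-C_0k}$. In particular $k\zeta=o(Q)$. Write $D=\bigcap_{j\le r}\{K_j\ge k_j\}$ and $A(s)=\bigcap_{j\le r}A_j(s)$. Lemma 3(b) with $T=\{j:\Lambda_j\le1\}$ gives
$$
\Pr\{A(s)\cap E_\delta^c\}\le Ce^{Csk-cn\delta^2}Q+O(\zeta).\tag{7}
$$

Fix a large $u$ and put $\delta_i=2^iu/\sqrt n$. Let $i^*$ be the first index with $\delta_i\ge n^{-1/5}$, so that $i^*=O(k)$. Splitting according to the first $i$ for which $E_{\delta_i}$ occurs, Lemma 1 yields
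$$
\Pr(D)\le\Pr\{A(C_1\delta_0)\}+\sum_{i=1}^{i^*}\Pr\{A(C_1\delta_i)\cap E_{\delta_{i-1}}^c\}+O(\zeta).
$$
By (7), the sum is at most $CQ\sum_i\exp(C2^iu-c4^iu^2)+o(Q)$. In the other direction,
$$
\Pr(D)\ge\Pr\{A(-C_1\delta_0)\}-\Pr\{A(0)\cap E_{\delta_0}^c\}.
$$
With $s=C_1u/\sqrt n$ and $\varepsilon=Ce^{-cu^2}+o(1)$, we obtain
$$
\Pr\{A(-s)\}-\varepsilon Q\le\Pr(D)\le\Pr\{A(s)\}+\varepsilon Q.\tag{8}
$$

Now use $\nu\to0$. Then $sk\to0$, so $\Pr\{A_j(\pm s)\}\sim q_j$ by Lemma 2(b). Increasing events of a Poisson process are positively correlated (Harris's inequality, [13, Theorem 20.4]). Hence $\Pr\{A(-s)\}\ge\{1-o(1)\}Q$.

For the upper bound, pass to a subsequence along which $\Lambda_j$ is bounded for $j$ in some set $T$ and diverges for the other $j$. Then $q_j\to1$ off $T$ and $\Pi_T=O(Q)$. Lemma 3(a) gives $\Pr\{A(s)\}\le\{1+o(1)\}Q$.

Letting $u\to\infty$ shows that $\Pr(D)\sim Q$. The same argument for a single feature, which does not use C2, gives $\Pr(K_j\ge k_j)\sim q_j$. This proves the theorem under (5).

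Finally, $\Lambda_j\to\infty$ when $k_j=k_0$, so $\Pr(K_j\ge k_0)\to1$. This settles the case $k<k_0$. Otherwise, bound the joint probability from below by raising each $k_j<k_0$ to $k_0$, and from above by deleting those constraints. Both bounds satisfy (5) with a smaller $a$, and they are asymptotically equal. ∎

For Corollary 1, put $k=\lceil n\alpha\rceil$. If $k>C\ln(np_N)$ with $C$ large, then $\mu\to0$ by Lemma 1(a), and (b) is immediate. Otherwise Theorem 1 shows that each fixed factorial moment of $V$ is $1+o(1)$ times that of $V^\circ$. The $r$th factorial moment of $V^\circ$ is at most $\mu^r$.

Taking $r=2$ gives $\operatorname{var}V\le\mu+o(\mu^2)$, which proves (a). If $\mu$ is bounded, every subsequential limit of $V^\circ$ is determined by its moments, so $V$ has the same limit. The variables are integer valued, which proves (b). Statement (3) follows from (a) and (b) by passing to subsequences.

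In Corollary 2, distinct projections satisfy $1-\rho^2\ge c/m^2$. By (2) we may take $M=O(m)$, and (3) applies. ∎

### A.3. Proof of Lemma 1

We drop the index $j$, except in $k_j$.

*Step 1: Rods.* Regard $\lambda$ as time. The rods of adjacent clusters touch when $\lambda$ is twice the ratio (1). At that time their union is the rod of the merged cluster. So the algorithm merges clusters when their rods touch, and the rods of the current clusters have disjoint interiors.

We use the following observation repeatedly.

(∗) If disjoint sets have rods with disjoint interiors inside an interval $J$, then the rod of their union $A$ lies in $J$.

Indeed, $\bar x_A$ is the barycenter of a subset of $J$ of length $\lambda|A|$.

By (∗) and induction over the merges, every cluster is cohesive from the time it is created. Conversely, once all merges up to time $\lambda$ are complete, any $\lambda$-cohesive subset $B$ of the sample lies in one cluster. Otherwise a gap between rods would split $B$ into two parts, and by (∗) their means would differ by more than $\lambda|B|/2$.

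Let $z$ be an endpoint of a cluster's rod at time $t/n$. For $x>z$, let $A$ be the set of observations in $(z,x]$. By (∗), its rod lies to the right of $z$, so
$$
\int_z^x\{F_n(w)-F_n(z)\}\,dw=\frac{|A|}{n}(x-\bar x_A)\le\frac{|A|}{n}\Big(x-z-\frac{t|A|}{2n}\Big)\le\frac{(x-z)^2}{2t}.
$$
The case $x<z$ is symmetric. Therefore
$$
\Delta_{z,x}F_n\le1/t\ \text{ for all }x\ne z,\ \text{ with equality at the other endpoint.}\tag{9}
$$

*Step 2: Large clusters.* Suppose that $\|F_n-F\|_\infty\le2\delta$, with $\delta$ below a small constant. Define $h_b$ like $h$, but with the supremum restricted to $|x-y|\ge b$. Then $h_b=h$ off $[-b,b]$.

Fix $h_1\in(h_*,h(0))$ and a point $x_0$ with $\Delta_{0,x_0}F>h_1$. Using this $x_0$, we can fix $b\le1/(5\|f\|_\infty)$ so small that $h_b\ge h_1$ on $[-b,b]$.

A cluster with at least $n/4$ points has a rod of length at least $b$. Since $|\Delta_{z,x}F_n-\Delta_{z,x}F|\le8\delta/|x-z|$, (9) shows that both endpoints of that rod satisfy
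$$
|h_b(z)-1/t|\le C\delta.\tag{10}
$$

If the cluster has at least $n/2$ points, its rod has probability at least $1/2-4\delta$. Either an endpoint lies outside $(L_*,R_*)$, or an endpoint is within $C\delta$ of whichever of $L_*,R_*$ has positive density. In both cases (10) gives $1/t\le h_*+C\delta$. At such a time, every $z$ satisfying (10) has $h_b(z)<h_1$, and hence
$$
|z|>b,\qquad|h(z)-1/t|\le C\delta,\qquad z\notin(L_*+C\delta,R_*-C\delta).\tag{11}
$$

For large $|z|$, (9) also gives $1/t\ge\Delta_{z,-z}F_n\ge1/(8|z|)$. Monotonicity of the tails gives $|z|f(z)\to0$, and $f<h$ off $0$. Together with (11), these facts give constants $\bar\theta<1$ and $C_2$ such that
$$
tf(z)\le\bar\theta,\qquad t\le C_2|z|.\tag{12}
$$

*Step 3: A large score produces a witness.* Consider a merge at time $t/n$ that creates a cluster of at least $n/2$ points. The two rods have three endpoints in all. Each is an endpoint for the union or for the larger cluster, so each satisfies (11) and (12).

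Two consecutive endpoints have the same sign. Let $B$ be the cluster between them, and let $z$ be the one closer to $0$. The rod $J$ of $B$ then satisfies
$$
n\Pr(X\in J)\le tf(z)|B|\le\bar\theta|B|.\tag{13}
$$

For $\beta<1$, let $G(\beta,l_0)$ be the event that some interval $J$ contains $l\ge l_0$ observations although $n\Pr(X\in J)\le\beta l$. Conditioning on the leftmost of these observations and applying Chernoff's bound gives
$$
\Pr\{G(\beta,l_0)\}\le n\sum_{l\ge l_0}\beta^{-1}(\beta e^{1-\beta})^l.
$$
Part (a) follows from (13), with $\delta$ a small constant, and the Dvoretzky–Kiefer–Wolfowitz inequality.

For (b), put $\mathcal B=G(\bar\theta,\bar k)\cup G(\beta_0,k_j)$. By (5), $\ln n\le Ck$ and $k_j\ge ak$. So $\Pr(\mathcal B)=O(\zeta)$ if $\bar k/k$ is a large constant and $\beta_0$ is a small one.

On $\{K\ge k_j\}\cap E_\delta\setminus\mathcal B$, the merge attaining $K$ gives a cluster $B$ with $k_j\le|B|\le\bar k$ and $tf(z)>\beta_0$. By (12), $z$ lies in the compact set $\{|z|\ge b:\ |z|f(z)\ge\beta_0/C_2\}$. Choose $\mathcal Y$ to contain the part of this set outside $(L_*,R_*)$.

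Then $t\le C$, and the rod of $B$ has length at most $Ck/n\le C\delta$. By (11), $B$ lies within $C\delta$ of $\mathcal Y$, and $h\le h(z)\le(1+C\delta)/t$ on its rod. Thus $H(B)$ is a $C_1\delta$-witness when $C_1$ is large. This proves the second inclusion.

*Step 4: A witness produces a large score.* Put $s=C_1\delta$. On $A_j(-s)\cap E_\delta$, the sample contains a set $B$ such that $H(B)$ is a $(-s)$-witness. Say that $B$ lies in $[R_*,R^*]$, and put $y=\max B$. Then $y\ge R_*+cs$, and $B$ is $t_1/n$-cohesive with $t_1=(1-s)/h(y)$.

Consider any cluster of at least $n/2$ points that contains $B$, with rod $[L,R]$ at time $t/n$. Since $R\ge y$, (11) gives, for large $C_1$,
$$
1/t\le h(y)+C\delta<1/t_1,\qquad h(L)\le h(y)+C\delta<h_*.
$$
We cannot have $L\ge R_*$. On $[R_*,\infty)$, $F$ is a uniformly continuous function of $h$, whereas $|h(L)-h(R)|\le C\delta$ and $F(R)-F(L)\ge1/3$. Hence $L\le L_*$, and the number of points in the cluster is at least
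$$
n\{F(y)-F(L_*)-4\delta\}\ge n/2+n(cs-4\delta)\ge n/2+k.
$$

At time $t_1/n$, therefore, $B$ lies in one cluster with fewer than $n/2$ points. When that cluster first reaches $n/2$ points, it does so by merging with a cluster of at least $k$ points. This gives $K\ge k_j$. ∎

### A.4. Proof of Lemma 2

(a) The event $A_{j,I}(\pm s)$ depends only on the rows whose value of $U_j$ is within $2\bar k/n$ of $I$. We call this set of possible rows the *strip* of $I$. The cells can be divided into a bounded number of classes within which the strips are disjoint. Independence within a class gives the lower bound on the probability, and the union bound gives the upper one.

By (4), any $k_j$ points in an interval of length $k_j/(2n)$ are $1/n$-cohesive. Near one inner end of $\mathcal U_j$, the density lies between $\theta_*/2$ and $1$. Such an interval there contains exactly $k_j$ points with probability at least $e^{-k_j/2}(\theta_*/4)^{k_j}\ge e^{-C_0k_j}$. At least $cn/k\ge n^{1/3}$ cells contain such an interval.

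(b) Contract each interval of $\mathcal U_j^s$ toward its midpoint by the factor $1-C's$. For a large constant $C'$, this maps $s$-witnesses to $(-s)$-witnesses. The density is Lipschitz and bounded below, so the image of $\eta_s$ has intensity at most $e^{Cs}$ times that of $\eta_{-s}$.

Keep each image point independently with probability $e^{-Cs}$. The resulting process is dominated by $\eta_{-s}$, and a given witness survives with probability at least $e^{-Cs\bar k}$. This proves the first inequality. The second follows by applying the same argument cell by cell, since each cell or image of a cell meets boundedly many of the other kind.

(c) We first show that cohesion tolerates replacement. Let $B$ be $\lambda$-cohesive with $l$ points. Obtain $B'$ by replacing at most $d$ of them by arbitrary points of the rod of $B$. Then $|\bar x_{B'}-\bar x_B|\le d\lambda$. If $A\subset B'$ has $w\le l/2$ points, of which $w_0\ge w-d$ are original, then
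$$
w|\bar x_A-\bar x_B|\le\frac\lambda2\{w_0(l-w_0)+(w-w_0)l\}\le\frac{\lambda w}2(l-w+2d).
$$
Hence $|\bar x_A-\bar x_{B'}|\le\lambda(1+8d/l)(l-w)/2$. Condition (4) is symmetric in $A$ and its complement, so $B'$ is $\lambda(1+8d/l)$-cohesive.

The case $d=0$ of (c) follows from (b). For $d\ge1$, condition on a value of $\eta_s$ for which $A_{j,I}(s,d)$ holds, and pick a corresponding witness. During a further time $d/k$, the number of arrivals in its rod is Poisson with mean at least $cd$. It is at least $d$ with probability at least $C^{-d}$.

In that case, use the new arrivals to replace the missing points. Since $k/n\le Cd/k$, the result is an $(s+Cd/k)$-witness within a bounded number of cells of $I$. Summing over $I$ gives
$$
\sum_I\Pr\{A_{j,I}(s,d)\}\le C^{d+1}\Lambda_j(s+Cd/k).
$$
Part (b) completes the proof. ∎

### A.5. Proof of Lemma 3

Fix a tuple of cells $\mathbf I=(I_j)_{j\in T}$, with $I_j$ meeting $\mathcal U_j^s$. There are at most $Cn^r$ such tuples. Let $\Sigma_j$ be the strip of $I_j$, and put $A_{\mathbf I}=\bigcap_{j\in T}A_{j,I_j}(s)$.

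Let $\Gamma$ be the union of the pairwise intersections of the strips. By C2, the number $N_{\mathbf I}$ of rows of $\eta_s$ in $\Gamma$ is Poisson with mean at most $CnM(k/n)^2=C\nu$. If $|T|\le1$, it is zero.

Suppose that $A_{\mathbf I}$ occurs and $N_{\mathbf I}=d$. Then, for each $j\in T$, the rows in $\Sigma_j\setminus\Gamma$ alone realize $A_{j,I_j}(s,d)$. These regions and $\Gamma$ are pairwise disjoint, so they carry independent processes. For $d\le d_0$, Lemma 2(c) therefore gives
$$
\sum_{\mathbf I}\Pr(A_{\mathbf I},\,N_{\mathbf I}=d)\le Ce^{Csk}\Pi_T\,\frac{(C\nu)^d}{d!}.\tag{14}
$$
The values $d>d_0$ contribute at most $Cn^rC^{d_0}/d_0!$. This is $O(\zeta)$, because $d_0\ln d_0/k\to\infty$ and $\ln n\le Ck$.

(a) On $A_T(s)$, either the witnesses can be chosen from pairwise disjoint sets of rows, or some $A_{\mathbf I}$ occurs with $N_{\mathbf I}\ge1$. By (14), the second case has probability at most $C\nu e^{Csk}\Pi_T+O(\zeta)$.

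For the first case we use the inequality of van den Berg and Kesten [4]. It states that increasing events of finitely many independent Bernoulli variables occur on disjoint sets of variables with probability at most the product of their probabilities.

Take as variables the occupancy indicators of small cubes partitioning a large box of the row space. Consider the event that some occupied cubes yield a witness for feature $j$, whichever point is chosen from each. This event is increasing and implies $A_j(s)$. Almost surely, the defining inequalities of a witness are strict. So disjoint witnesses make these events occur disjointly once the box is large and the cubes are small. By Fatou's lemma, the first case has probability at most $\prod_{j\in T}\Pr\{A_j(s)\}$.

(b) For a fixed tuple, replace all arrivals in $\bigcup_{j\in T}\Sigma_j$ by an independent copy. The new process is independent of $A_{\mathbf I}$. The number of rows removed or added before time $2$ is Poisson with mean at most $Ck$. For large $u_0$, it exceeds $n\delta/4$ with probability at most $e^{-cn\delta}=O(n^{-r}\zeta)$.

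Outside that event, $E_\delta^c$ forces the new process to violate (6) with $\delta/4$ on the right-hand side. This has probability at most $Ce^{-cn\delta^2}$. Therefore
$$
\Pr\{A_T(s)\cap E_\delta^c\}\le Ce^{-cn\delta^2}\sum_{\mathbf I}\Pr(A_{\mathbf I})+O(\zeta).\tag{15}
$$
Summing (14) over $d$ finishes the proof. Note that (15) also holds for small negative $s$. ∎

### A.6. Proof of Theorem 2

By affine invariance, we may take standard margins and $\rho>0$.

*Part (a).* We show that a perturbation of the density of size $n^{-1/2}$ can double the tail probability. We then deduce a lower bound on the covariance.

Work first with a single feature, and let $D=\{K\ge k\}$. Inequality (8) holds under (5). With $u$ a large constant, Lemma 2 then gives $\Pr(D)\asymp\Lambda\wedge1\ge e^{-C_0k}$.

Choose $\kappa>0$ so that the density of $U$ is at most $1-4\kappa$ near $\mathcal U$. For $s\ge0$, a $(-s)$-witness with $l\ge k$ points lies in an interval $W$ with endpoints in $(\kappa k/n)\mathbb Z$ and length at most $(l+2\kappa k)/n$. The count $N_W$ and its mean $\mu_W\le Ck$ then satisfy
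$$
N_W\ge\mu_W+2\kappa k.\tag{16}
$$
There are boundedly many such $W$ for each cell. In particular, $\Lambda\le Cne^{-ck}\to0$.

For each cell $I$, one of these intervals $W$ makes the intersection of $A_I(-s)$ and (16) have probability at least $c\Pr\{A_I(-s)\}$. Multiplying the intensity on $W$ by $1+\epsilon$ has likelihood ratio $(1+\epsilon)^{N_W}e^{-\epsilon\mu_W}$. On (16) this is at least $e^{\kappa\epsilon k}$ for small $\epsilon$. Since the events are increasing, raising the intensity on the strip of $I$ by a factor of at least $1+\epsilon$ multiplies $\Pr\{A_I(-s)\}$ by at least $ce^{\kappa\epsilon k}$.

Fix a small $\beta>0$, and cover $\mathcal Y$ by finitely many short intervals. For each interval choose a trigonometric polynomial $g$ such that
$$
g\ge1\text{ near the interval},\qquad\int g\phi=0,\qquad\int|g|\phi\le\beta/16.
$$
To construct it, approximate a narrow periodic bump uniformly and subtract its mean.

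For a large constant $v$, put $\epsilon=v/\sqrt n$, $\delta=\beta\epsilon$ and $s=C_1\delta$. The cells over one of the short intervals carry at least a fraction $c_\beta>0$ of $\Lambda(-s)$. Use its polynomial $g$, and let $\widetilde\Pr$ denote probability under the density $(1+\epsilon g)\phi$. All events remain defined in terms of $\phi$. By Lemma 2(b),
$$
\widetilde\Lambda:=\sum_I\widetilde\Pr\{A_I(-s)\}\ge c_\beta e^{(\kappa-C\beta)\epsilon k}\Lambda.
$$
Choose $\beta$ so that $C\beta\le\kappa/2$. Thinning also gives $\widetilde\Lambda\le e^{\epsilon\|g\|_\infty\bar k}\Lambda\to0$.

The perturbation moves the distribution function by at most $\delta/16$. So the proofs of (15) and of the first bound in Lemma 2(a) apply under $\widetilde\Pr$. The first inclusion of Lemma 1(b) is deterministic. Hence
$$
\widetilde\Pr(D)\ge1-e^{-c\widetilde\Lambda}-Ce^{-c\beta^2v^2}\widetilde\Lambda-O(\zeta).
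$$
Here $\zeta=o(\Lambda)$ and $\epsilon k\to\gamma v$. For a large fixed $v$, we conclude that $\widetilde\Pr(D)\ge2\Pr(D)$.

Now let $\mathcal Tw(x)=\mathrm E\,w(\sqrt\rho\,x+\sqrt{1-\rho}\,Z)$, with $Z$ standard Gaussian. This operator is self-adjoint in Gaussian $L^2$, and
$$
\Pr(K_1\ge k,K_2\ge k)-\Pr(D)^2=\|\mathcal T1_D-\Pr(D)\|^2.
$$
The operator maps $e^{i\omega x}$ to a nonzero multiple of $e^{i\omega\sqrt\rho x}$. So $g=\mathcal Tg_0$ for a trigonometric polynomial $g_0$ with Gaussian mean zero. By the Cauchy–Schwarz inequality,
$$
\Pr(D)\le\widetilde\Pr(D)-\Pr(D)=\Big\langle\mathcal T1_D-\Pr(D),\prod_{i=1}^n\{1+\epsilon g_0(x_i)\}\Big\rangle\le\|\mathcal T1_D-\Pr(D)\|\,e^{v^2\|g_0\|^2/2}.
$$
The ratio in (a) is thus at least $1+e^{-v^2\|g_0\|^2}$. Only finitely many $g_0$ occur, which proves (a).

*Part (b).* If $k<k_0$, both events have probability tending to one. Otherwise (5) holds and $\zeta\ge n^{-C}$. Outside an event of probability $O(\zeta)$, every row arriving by time $2$ satisfies
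$$
|U_1-U_2|\le C\{(1-\rho^2)\ln n\}^{1/2}=:\epsilon/n,
$$
where $\epsilon\to0$. Such displacements change the left-hand side of (4) by at most $2\epsilon/n$.

Put $\delta=u/\sqrt n$, $s=C_1\delta$ and $s'=s+4\epsilon/k$. Outside the exceptional event, $A_1(-s')$ implies both $A_1(-s)$ and $A_2(-s)$. Apply Lemma 1(b), Lemma 2(b) with $s'k\to0$, and Lemma 3(b) with $T\subset\{1\}$. They give
$$
\Pr(K_1\ge k,K_2\ge k)\ge\Pr\{A_1(-s')\}-\Pr\{A_1(0)\cap E_\delta^c\}-O(\zeta)\ge\{1-Ce^{-cu^2}-o(1)\}q_1.
$$
Since $q_1\sim\Pr(K_1\ge k)$, letting $u\to\infty$ completes the proof. ∎
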